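\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{A Direct Proof of Monotone Exponential Parameter Estimation\\ for Linearizable Regressions under Finite Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation law of Glushchenko and Lastochkin for the noise-free regression $y(t)=\Omega(t)\Theta(\theta)$ is revisited. Their theorem states that, if the regressor is finitely exciting and the parameterization is invertible and ``linearizable'', then each parameter error decays exponentially and its absolute value never increases. We prove this theorem, for the same law and under the same hypotheses, by checking the sign of one derivative. The proof (\emph{i}) imports no result on preservation of excitation, (\emph{ii}) does not solve the error equation, (\emph{iii}) gives both conclusions at once, with an explicit rate. The algebra of the estimator is that of the original paper, and the remaining tools are elementary and classical.
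\end{abstract}

\section{Introduction}

A plant with a few physical parameters often has a model that is linear only in a longer vector of their nonlinear combinations. Estimating that vector enlarges the problem, and converting its estimate back to physical parameters may involve division by a signal that crosses zero.

Several estimators avoid such overparameterization. In \cite{drem} the dynamic regressor extension and mixing (DREM) procedure is used to separate out the monotone part of the parameterization. In \cite{ortega21} monotonicity is produced by a change of variables, and in \cite{ortega22} exponential convergence is obtained under finite excitation. Glushchenko and Lastochkin \cite{source} replace monotonicity of the parameterization with a linearizing assumption. Their Theorem~1 shows that a gradient law with two mixing steps is then exponentially convergent and elementwise monotone. Its proof has three features that can be dispensed with:
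\begin{enumerate}
\item[\textbf{P1.}] The step that uses excitation, a lower bound on a determinant (Proposition~1 in \cite{source}), is imported from \cite{switch,partI}. In \cite{switch} it is part of Proposition~3, a two-sided estimate stated for switching parameters, filters with resetting and a bounded regressor.
\item[\textbf{P2.}] The error equation is solved in closed form, and the solution is then estimated.
\item[\textbf{P3.}] Monotonicity and convergence are derived separately, and the rate contains the unspecified constant from \textbf{P1}.
\end{enumerate}
The subsequent observer designs \cite{obs1,obs2} keep this layered organization: one lemma for the first mixing step, another for the second, and then a convergence theorem.

The aim of this note is a complete proof of the theorem without \textbf{P1}--\textbf{P3}. We show that the squared error, multiplied by an exponential weight that starts to grow at the end of the excitation interval, cannot increase.

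The contribution is economy of proof, not a new convergence mechanism, since the original argument is already short once its Proposition~1 is granted. The estimator and its error equation belong to \cite{source}. The fact that an accumulated Gram matrix stays positive definite is standard, see \emph{e.g.} \cite{adetola}. Lower bounds on the determinant of an extended regressor are given in \cite{preserve,obs1,obs2,switch}. We claim no priority for the one-line bound used here, which may coincide with steps in the proofs given there. The exponential weight is the classical device behind Gr\"onwall's inequality.

\medskip
\textbf{Notation and Definitions.} We write $\|\cdot\|$ for the Euclidean norm, $I_p$ for the identity matrix, $(s)_+=\max\{s,0\}$, and $\mathbf 1_{\{\cdot\}}$ for an indicator. The adjugate of any square matrix, singular or not, satisfies $\adj\{M\}M=\det\{M\}I$. Signals are defined on $[t_0,\infty)$. A solution of a differential equation is a locally absolutely continuous function that satisfies it almost everywhere.

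\medskip
\textbf{\emph{Definition.}} \emph{A locally square integrable regressor $\Omega(t)\in\R^{n\times p}$ is finitely exciting $(\Omega\in\mathrm{FE})$ if, for some $t_e>t_r^+\ge t_0$ and $\alpha>0$,}\footnote{This $p\times p$ Gram matrix is the one that expresses identifiability of $\Theta(\theta)$, which is the stated meaning of \textbf{FC1} in \cite{source}. Thus the definition given there is applied to $\omega=\Omega^\T$.}
\begin{equation}\label{fe}
\int_{t_r^+}^{t_e}\Omega^\T(\tau)\Omega(\tau)\,d\tau\ge\alpha I_p .
\end{equation}

\section{Problem Statement}

The measured signals $y(t)\in\R^n$ and $\Omega(t)\in\R^{n\times p}$ are related by
\begin{equation}\label{reg}
y(t)=\Omega(t)\Theta(\theta),
\end{equation}
where the mapping $\Theta:\R^q\to\R^p$, $p>q$, is known and the constant vector $\theta\in D_\theta\subset\R^q$ is not. For an estimate $\hat\theta(t)$ with error $\tilde\theta(t)=\hat\theta(t)-\theta$, the goals are
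\begin{subequations}
\begin{gather}
\|\tilde\theta(t)\|\to0\quad\text{exponentially as }t\to\infty,\label{goala}\\
|\tilde\theta_i(t_a)|\le|\tilde\theta_i(t_b)|\quad\text{for all }t_a\ge t_b\ge t_0,\quad i=1,\dots,q.\label{goalb}
\end{gather}
\end{subequations}
We adopt the feasibility conditions of \cite{source}:
\begin{enumerate}
\item[\textbf{FC1.}] $\Omega\in\mathrm{FE}$.
\item[\textbf{FC2.}] For a known $\cL\in\R^{q\times p}$, the mapping $\psi(\theta)=\cL\Theta(\theta)$ has a nonsingular Jacobian on $D_\theta$, and $\theta=\mathcal F(\psi)$ there for some mapping $\mathcal F$.
\end{enumerate}

\section{Main Result}

We first recall the class of parameterizations and the estimation law from \cite{source}. From now on $\psi$ stands for $\psi(\theta)$.

\medskip
\textbf{\emph{Assumption 1.}} \emph{There are known mappings $\cG,\cS,\Pi_\theta,\cT_\cG,\cT_\cS,\overline\Xi_\cG,\overline\Xi_\cS$ and a number $\ell_\theta\ge1$ such that, for all $\theta\in D_\theta$ and $d\in\R$,}
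\begin{equation}\label{lin}
\begin{gathered}
\cS(\psi)=\cG(\psi)\theta,\qquad \det\{\cG(\psi)\}\ne0,\qquad \det\{\Pi_\theta(d)\}\ge d^{\ell_\theta},\\
\cT_\cG\big(\overline\Xi_\cG(d)\,d\,\psi\big)=\Pi_\theta(d)\cG(\psi),\qquad
\cT_\cS\big(\overline\Xi_\cS(d)\,d\,\psi\big)=\Pi_\theta(d)\cS(\psi).
\end{gathered}
\end{equation}
\emph{Here $\cG(\psi),\Pi_\theta(d)\in\R^{q\times q}$, $\cS(\psi)\in\R^q$, and the matrices $\Xi_{(\cdot)}(d)=\overline\Xi_{(\cdot)}(d)\,d$ have $q$ columns and entries $c_{ij}d^{\ell_{ij}}$ with $c_{ij}\in\{0,1\}$, $\ell_{ij}\ge1$.}

\medskip
In words, $\theta$ solves a nonsingular linear system, and a rescaled copy of this system can be computed from $d$ and the product $d\,\psi$.

The estimator consists of the extension with a constant $\sigma\in\R$,
\begin{equation}\label{ext}
\overline\Omega(t)=\int_{t_0}^{t}e^{-\sigma(\tau-t_0)}\Omega^\T(\tau)\Omega(\tau)\,d\tau,\qquad
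\overline y(t)=\int_{t_0}^{t}e^{-\sigma(\tau-t_0)}\Omega^\T(\tau)y(\tau)\,d\tau,
\end{equation}
the signals
\begin{equation}\label{mix}
\begin{gathered}
\Delta=\det\{\overline\Omega\},\qquad \cY_\psi=\cL\adj\{\overline\Omega\}\,\overline y,\\
A=\cT_\cG\big(\overline\Xi_\cG(\Delta)\cY_\psi\big),\qquad
b=\cT_\cS\big(\overline\Xi_\cS(\Delta)\cY_\psi\big),\qquad \cM=\det\{A\},
\end{gathered}
\end{equation}
and the gradient law with a gain $\gamma>0$ and an arbitrary initial value $\hat\theta(t_0)$,
\begin{equation}\label{law}
\dot{\hat\theta}=-\gamma\cM\big(\cM\hat\theta-\adj\{A\}\,b\big).
\end{equation}
These are the definitions in (9)--(12) of \cite{source}. None of their properties is taken for granted below.

\medskip
\textbf{\emph{Theorem 1.}} \emph{Let} \textbf{FC1}, \textbf{FC2} \emph{and Assumption 1 hold, and put}
\[
\beta=\alpha e^{-|\sigma|(t_e-t_0)},\qquad
m=\beta^{p\ell_\theta}\,|\det\{\cG(\psi)\}|,\qquad
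\lambda=\gamma m^2>0 .
\]
\emph{Then, along every solution of \eqref{law}, each function}
\[
V_i(t)=e^{2\lambda(t-t_e)_+}\,\tilde\theta_i^{\,2}(t),\qquad i=1,\dots,q,
\]
\emph{is non-increasing on $[t_0,\infty)$. In particular, \eqref{goala} and \eqref{goalb} hold.}

\medskip
\emph{Proof.} By \eqref{reg} and \eqref{ext}, $\overline y=\overline\Omega\,\Theta(\theta)$, so $\cY_\psi=\Delta\psi$. Hence \eqref{lin} with $d=\Delta$ gives $A=\Pi_\theta(\Delta)\cG(\psi)$ and $b=A\theta$. The right-hand side of \eqref{law} is therefore $-\gamma\cM^2\tilde\theta$, and almost everywhere
\begin{equation}\label{key}
\dot V_i=2\gamma\big(m^2\,\mathbf 1_{\{t>t_e\}}-\cM^2\big)V_i .
\end{equation}
This is nonpositive for $t\le t_e$. For $t>t_e$, any eigenvalue of the symmetric matrix $\overline\Omega(t)$, with unit eigenvector $v$, equals
\begin{equation}\label{eig}
\int_{t_0}^{t}e^{-\sigma(\tau-t_0)}\|\Omega(\tau)v\|^2d\tau
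\;\ge\; e^{-|\sigma|(t_e-t_0)}\int_{t_r^+}^{t_e}\|\Omega(\tau)v\|^2d\tau\;\ge\;\beta
\end{equation}
by \eqref{fe}. So $\Delta\ge\beta^p$ and $|\cM|\ge\Delta^{\ell_\theta}|\det\{\cG(\psi)\}|\ge m$, and \eqref{key} is again nonpositive. Being locally absolutely continuous, $V_i$ is non-increasing.

In the product $|\tilde\theta_i(t)|=e^{-\lambda(t-t_e)_+}\sqrt{V_i(t)}$ both factors are nonnegative and non-increasing, and the first one decays exponentially. This gives \eqref{goala} and \eqref{goalb}. \hfill$\blacksquare$

\medskip
Thus the theorem of \cite{source} holds with the explicit bound $|\tilde\theta_i(t)|\le e^{-\lambda(t-t_e)_+}|\tilde\theta_i(t_0)|$. The only facts used about matrices are the adjugate identity, multiplicativity of the determinant, and the expression of the determinant of a symmetric matrix as the product of its eigenvalues. No upper bound on $\Omega$ or $\Delta$ is needed, and neither the Jacobian condition in \textbf{FC2} nor the monomial form of $\Xi_{(\cdot)}$ is used. The following remarks are not part of the proof.

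\medskip
\textbf{Remark 1} (existence of solutions). Since \eqref{law} is the linear equation $\dot{\tilde\theta}=-\gamma\cM^2\tilde\theta$, it has a unique solution on $[t_0,\infty)$ for each initial value whenever $\cM^2$ is locally integrable. This is the situation presupposed by formula (13) of \cite{source}. It occurs, in particular, if $\cT_\cG$ or $\Pi_\theta$ is continuous, because $\cM$ is then continuous in $t$.

\medskip
\textbf{Remark 2} (normalized gain). The proof needs only $\gamma\cM^2\ge\lambda\mathbf 1_{\{t>t_e\}}$. The function $s/(1+s)$ increases for $s\ge0$, so Theorem~1 also holds for $\gamma(t)=\gamma_0/(1+\cM^2(t))$, $\gamma_0>0$, with $\lambda=\gamma_0m^2/(1+m^2)$.

\medskip
\textbf{Remark 3} (sharpness). If $\sigma>0$ and $\det\{\Pi_\theta(d)\}=d^{\ell_\theta}$, then no rate larger than $\lambda$ is valid for all regressors that satisfy \eqref{fe}. Indeed, let $n=p$ and $0<\varepsilon\le t_e-t_r^+$, and take $\Omega=\sqrt{\alpha/\varepsilon}\,I_p$ on $[t_e-\varepsilon,t_e]$ and $\Omega=0$ elsewhere. For $t\ge t_e$ we get $\overline\Omega=\beta\,\frac{e^{\sigma\varepsilon}-1}{\sigma\varepsilon}\,I_p$. The actual rate $\gamma\cM^2$ is then constant in $t$ and tends to $\lambda$ as $\varepsilon\to0$.

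\section{Numerical Examples}

The rates are now evaluated for the two examples of \cite{source}. All values are obtained in closed form, without simulation.

\subsection{Academic example}

Let $\Omega(t)=[\,e^{-t}\;\;\sin t\;\;1\,]$, $\Theta(\theta)=\col\{\theta_1\theta_2+\theta_1^2,\ \theta_1+\theta_2,\ \cos\theta_1\}$, $\cL=[\,I_2\;\;0\,]$ and $\theta_1+\theta_2\ne0$. The entries of $\Omega$ are linearly independent on every interval, so \textbf{FC1} holds. The design uses
\[
\begin{gathered}
\cG(\psi)=\psi_2I_2,\qquad \cS(\psi)=\col\{\psi_1,\ \psi_2^2-\psi_1\},\qquad \Pi_\theta(d)=\diag\{d,d^2\},\\
A=\diag\{\cY_{2\psi},\ \Delta\cY_{2\psi}\},\qquad b=\col\{\cY_{1\psi},\ \cY_{2\psi}^2-\Delta\cY_{1\psi}\},
\end{gathered}
\]
where $\cY_{j\psi}$ is the $j$th entry of $\cY_\psi$. Here $p=\ell_\theta=3$, and Theorem~1 gives $\lambda=\gamma\beta^{18}(\theta_1+\theta_2)^4$.

For $t_0=0$, $\sigma=1$ and $\theta=\col\{1,2\}$ we have $\cM=9\Delta^3$ and
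\[
\lim_{t\to\infty}\Delta(t)=\det\begin{bmatrix}1/3&1/5&1/2\\ 1/5&2/5&1/2\\ 1/2&1/2&1\end{bmatrix}=\frac1{100}.
\]
The instantaneous rate $\gamma\cM^2$ therefore tends to $8.1\cdot10^{-11}\gamma$. This accounts for the size of the gain $\gamma=10^{13}$ chosen in \cite{source}, for which the limit is $810$.

\subsection{2-DOF robot manipulator}

In this example $p=5$, $q=4$, the physical parameters are positive, and
\[
\psi=\col\{\theta_2^2\theta_4+\theta_1^2(\theta_3+\theta_4),\ \theta_1\theta_2\theta_4,\ \theta_2^2\theta_4,\ \theta_1(\theta_3+\theta_4)\}.
\]
With $r=\psi_1-\psi_3=\theta_1\psi_4>0$, the mappings of \cite{source} correspond to
\[
\begin{gathered}
\cG(\psi)=\diag\{\psi_4,\ \psi_2\psi_4,\ r^2\psi_3,\ r^2\psi_3\},\qquad \Pi_\theta(d)=\diag\{d,d^2,d^4,d^4\},\\
\cS(\psi)=\col\{r,\ r\psi_3,\ (r\psi_3-\psi_2^2)\psi_4^2,\ \psi_2^2\psi_4^2\}.
\end{gathered}
\]
Hence $\ell_\theta=11$ and $m=\beta^{55}\psi_2\psi_3^2\psi_4^2r^4>0$. The gain used there is $10/(1+\cM^2)$, which is covered by Remark~2. Provided the closed-loop signals exist for all $t\ge t_0$ and satisfy \eqref{reg} and \textbf{FC1}, both goals are met with $\lambda=10m^2/(1+m^2)$.

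\section{Conclusion}

The theorem of Glushchenko and Lastochkin has been proved directly from the definition of their estimator. For a noise-free regression under \textbf{FC1}, \textbf{FC2} and the linearizing assumption, elementwise monotonicity and exponential convergence both follow from the sign of the derivative \eqref{key}, and excitation enters only through the line \eqref{eig}. The same argument supplies an explicit rate and covers the normalized gain.

\begin{thebibliography}{10}

\bibitem{adetola}
V.~Adetola and M.~Guay.
\newblock Finite-time parameter estimation in adaptive control of nonlinear systems.
\newblock {\em IEEE Trans. on Automatic Control}, 53(3):807--811, 2008.

\bibitem{drem}
S.~Aranovskiy, A.~Bobtsov, R.~Ortega, and A.~Pyrkin.
\newblock Performance enhancement of parameter estimators via dynamic regressor extension and mixing.
\newblock {\em IEEE Trans. on Automatic Control}, 62(7):3546--3550, 2017.

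\bibitem{preserve}
S.~Aranovskiy, R.~Ushirobira, M.~Korotina, and A.~Vedyakov.
\newblock On preserving-excitation properties of {K}reisselmeier's regressor extension scheme.
\newblock {\em IEEE Trans. on Automatic Control}, 68(2):1296--1302, 2023.

\bibitem{obs1}
A.~Glushchenko and K.~Lastochkin.
\newblock Exponentially stable adaptive observation for systems parameterized by unknown physical parameters.
\newblock arXiv:2212.08405, 2022.

\bibitem{source}
A.~Glushchenko and K.~Lastochkin.
\newblock Monotonous parameter estimation of one class of nonlinearly parameterized regressions without overparameterization.
\newblock arXiv:2212.12184, 2022.

\bibitem{obs2}
A.~Glushchenko and K.~Lastochkin.
\newblock Parameter estimation-based extended observer for linear systems with polynomial overparameterization.
\newblock arXiv:2302.13705, 2023.

\bibitem{switch}
A.~Glushchenko and K.~Lastochkin.
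\newblock Unknown piecewise constant parameters identification with exponential rate of convergence.
\newblock {\em Int. J. of Adaptive Control and Signal Proc.}, 37(1):315--346, 2023.
\newblock Statement numbers refer to arXiv:2203.11685.

\bibitem{partI}
A.~Glushchenko, K.~Lastochkin, and V.~Petrov.
\newblock Exponentially stable adaptive control. {P}art {I}. {T}ime-invariant plants.
\newblock {\em Autom. and Remote Control}, 83(4):548--578, 2022.

\bibitem{ortega21}
R.~Ortega, V.~Gromov, E.~Nu\~no, A.~Pyrkin, and J.G. Romero.
\newblock Parameter estimation of nonlinearly parameterized regressions without overparameterization: application to adaptive control.
\newblock {\em Automatica}, 127:109544, 2021.

\bibitem{ortega22}
R.~Ortega, J.G. Romero, and S.~Aranovskiy.
\newblock A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor.
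\newblock {\em Systems \& Control Letters}, 169:105377, 2022.

\end{thebibliography}

\end{document}
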